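# CONVERGENCE OF THE ITERATES OF THE MODIFIED LIU-STOREY METHOD: A SHARP THRESHOLD UNDER THE POLYAK-ŁOJASIEWICZ INEQUALITY

Claude

*Autonomous unpublished manuscript*

*Li, Chen and Qu proved that their modified Liu-Storey method, with a quartic Armijo-type line search and a parameter $t>1/4$, drives a subsequence of the gradients to zero. We ask whether its iterates converge. We prove that they do if $t\ge1/2$ and they accumulate at a local minimizer near which the objective is $C^\infty$ and satisfies the Polyak-Łojasiewicz inequality. The threshold is sharp. For each $t\in(1/4,1/2)$ there are a coercive polynomial, satisfying this inequality near a circle of minimizers, and a starting point from which the iterates accumulate on the whole circle. If the inequality is dropped, such polynomials exist for every $t>1/4$.*

**Keywords:** LS conjugate gradient method; Armijo-type line search; Convergence of iterates; Polyak-Łojasiewicz inequality.

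## 1. Introduction

We are concerned with the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

where $f$ is smooth and its minimizers need not be isolated. Write $g_k=\nabla f(x_k)$ and $y_{k-1}=g_k-g_{k-1}$. A conjugate gradient method for (1) has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}. \tag{2}$$

Combining the formulas of Liu and Storey [1] and of Hager and Zhang [2], Li, Chen and Qu [3] introduced the MLS method,

$$\beta_k=-\frac{g_k^Ty_{k-1}}{g_{k-1}^Td_{k-1}}-t\,\frac{\|y_{k-1}\|^2\,g_k^Td_{k-1}}{(g_{k-1}^Td_{k-1})^2},\qquad t>\frac14, \tag{3}$$

with backtracking on the test

$$f(x_k+\alpha_kd_k)-f(x_k)\le-\delta\alpha_k^2\|d_k\|^4. \tag{4}$$

For a bounded level set and a Lipschitz gradient they obtained $\liminf\|g_k\|=0$. This is the usual form of convergence in the subject [4], and it does not say whether $\{x_k\}$ has a limit.

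Absil, Mahony and Andrews [5], following Łojasiewicz, showed that bounded iterates converge when $f$ is analytic and each step lowers $f$ by a fixed multiple of $\|g_k\|\,\|x_{k+1}-x_k\|$. Extensions are given in [6,7]. Rebjock and Boumal [8] studied the most favourable case, that of the Polyak-Łojasiewicz (PL) inequality

$$\|\nabla f(x)\|^2\ge2\mu\,(f(x)-f(x^*)),\qquad \mu>0, \tag{5}$$

near a local minimizer $x^*$. These works bound the length of the path. Their argument does not apply to (4), which allows $\zeta^{-2}$ steps of length $\zeta$ while $f$ falls by only $\zeta^2$.

The purpose of this paper is to decide the question for (2)-(4). For arbitrary line search parameters we prove the following.

- If $t\ge1/2$ and the iterates accumulate at a local minimizer near which $f$ is $C^\infty$ and (5) holds, then they converge (Theorem 3.4).
- If $1/4<t<1/2$, this is false, even for a coercive polynomial in five variables (Theorem 5.2).
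- Without (5) it is false for every $t>1/4$, even for a coercive polynomial in three variables (Theorem 5.3).

The two counterexamples are existence results. Each provides one starting point, and we do not estimate the degree.

The positive result must control the drift that oscillating iterates undergo along a manifold of minimizers. Such a drift is known for gradient descent with a large constant step [9], and has been analyzed under nondegeneracy assumptions in [10,11]. We need no assumption on the Hessian beyond (5).

Smooth nonanalytic examples with nonconvergent iterates appear in [5,12]. The idea of prescribing a symmetric orbit and then fitting a function to it is due to Powell [13], and Dai [14] used it with a polynomial for the BFGS method. In [13,14] the gradients stay away from zero, whereas our accumulation points are global minimizers. A nonsymmetric term that starts a rotation is also used by Ryu [15]. Passing from formal to true orbits is a classical technique; see [16] for holomorphic maps.

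Section 2 states the algorithm and some identities. Section 3 proves convergence for $t\ge1/2$. Section 4 turns formal orbits into runs on polynomials, and Section 5 constructs the two examples.

## 2. The algorithm

We study Algorithm 2.1 of [3] with zero tolerance, and consider only infinite runs.

**Algorithm 2.1.**

Step 0. Choose $x_0$, $t>1/4$, $\delta>0$ and $\rho\in(0,1)$. Set $k=0$.

Step 1. If $g_k=0$, stop. Otherwise form $d_k$ from (2) and (3).

Step 2. Take the largest $\alpha_k\in\{1,\rho,\rho^2,\dots\}$ that satisfies (4).

Step 3. Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 1.

We use the notation

$$c_k=-g_k^Td_k,\qquad v_k=\frac{d_k}{c_k},\qquad r_k=g_k^Tv_{k-1},\qquad b_k=\frac{\beta_kc_{k-1}}{c_k}.$$

Formula (3) is equivalent to

$$\Psi_k:=\beta_kc_{k-1}-g_k^Ty_{k-1}+t\,r_k\|y_{k-1}\|^2=0. \tag{6}$$

**Lemma 2.1.** *Let $\chi_k$ be the norm of the component of $v_{k-1}$ orthogonal to $g_k$. With a constant $C$ depending only on $t$, we have*

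$$c_k=\|g_k\|^2-r_kg_k^Ty_{k-1}+t\,r_k^2\|y_{k-1}\|^2\ge\|g_k\|^2/C, \tag{7}$$

$$v_k=-\frac{g_k}{c_k}+b_kv_{k-1},\qquad r_kb_k=\frac{\|g_k\|^2}{c_k}-1,\qquad |b_k|\le C\,\frac{\|y_{k-1}\|}{\|g_k\|}, \tag{8}$$

$$\|v_{k-1}\|^2-\|v_k\|^2=(1-b_k^2)\chi_k^2+\frac{r_k^2-1}{\|g_k\|^2}. \tag{9}$$

**Proof.** The equality in (7) follows from (2) and (6). The form $X^2-XY+tY^2$ is positive definite, so $c_k\ge(\|g_k\|^2+r_k^2\|y_{k-1}\|^2)/C$. This gives the inequality in (7), which is the sufficient descent property of [3]. Together with (6) it also gives the bound on $b_k$.

The first identity in (8) is (2) divided by $c_k$, and the second is its inner product with $g_k$. The component of the first identity orthogonal to $g_k$ yields $\|v_k\|^2=\|g_k\|^{-2}+b_k^2\chi_k^2$. Since $\|v_{k-1}\|^2=r_k^2\|g_k\|^{-2}+\chi_k^2$, we obtain (9). $\square$

On a quadratic, a step that does not change $f$ has $r_k=1$. In that case

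$$c_k=\tfrac12\big(\|g_k\|^2+\|g_{k-1}\|^2\big)+\big(t-\tfrac12\big)\|y_{k-1}\|^2, \tag{10}$$

so $t\ge1/2$ forces $|b_k|<1$. This is the origin of the threshold.

## 3. The convergence of the iterates for $t\ge1/2$

**Assumption 3.1.**

I. $t\ge1/2$, and $\{x_k\}$ has an accumulation point $x^*$ that is a local minimizer of $f$.

II. In a neighborhood of $x^*$, $f$ is $C^\infty$ and satisfies (5).

This assumption is in force throughout the section. We normalize $f(x^*)=0$, so that $f(x_k)$ decreases strictly to zero.

By [8, Theorem 2.16 and Corollary 2.17], the zeros of $f$ near $x^*$ form a $C^\infty$ manifold $M$, and the kernel of $\nabla^2f(p)$ is the tangent space at each $p\in M$. Let $\pi$ be the nearest-point projection onto $M$. Fix a ball $U$ around $x^*$ so small that, on a larger ball, $\pi$ is smooth and

$$f(x)\asymp\|x-\pi(x)\|^2,\qquad \|\nabla f(x)\|\asymp\|x-\pi(x)\|.$$

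For $x_k\in U$ put

$$\pi_k=\pi(x_k),\quad z_k=x_k-\pi_k,\quad H_k=\nabla^2f(\pi_k),\quad q_k=D^3f(\pi_k)[z_k,z_k,\cdot\,].$$

Let $\Pi_k$ be the orthogonal projector onto the tangent space at $\pi_k$, and let $\Delta_k=f(x_k)-f(x_{k+1})$. Since $\alpha_k\le1$, (4) gives

$$\|x_{k+1}-x_k\|^2\le\alpha_k\|d_k\|^2\le(\Delta_k/\delta)^{1/2}. \tag{11}$$

Given $\eta\in(0,1/2]$, a *stage of size* $\zeta$ is a set of consecutive indices $k$ with $x_k\in U$ and $(1-\eta)\zeta^2<f(x_k)\le\zeta^2$. In a stage, $\|g_k\|\asymp\|z_k\|\asymp\zeta$. All constants below are independent of the stage, and $\zeta$ is always sufficiently small.

**Lemma 3.1.** *There are $\eta$ and $\bar b<1$ such that $|b_k|\le\bar b$ whenever $k-1$ and $k$ belong to one stage.*

**Proof.** The constants in this proof are also independent of $\eta$. Let $\varepsilon=\sqrt\eta$ and $\zeta\le\eta$. Write $s=x_k-x_{k-1}$, $y=y_{k-1}$, $p=\pi_{k-1}$, $H=H_{k-1}$ and $a=-g_{k-1}^Ts$.

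By (11), $\|s\|^2\le C\varepsilon\zeta$. Hence $y=Hs+O(\varepsilon\zeta)$. As $y=O(\zeta)$, the component of $s$ normal to $M$ at $p$ is $O(\zeta)$. For a tangent vector $u$ we have $f(p+u)=O(\|u\|^4)$, so $D^3f(p)[u,u,u]=0$. It follows that $D^3f(x)[s,s,s]=O(\zeta\|s\|^2)$ on the segment $[x_{k-1},x_k]$. The trapezoidal rule and Taylor's formula now give

$$a(1-r_k)=2\Delta_{k-1}+O(\zeta\|s\|^2),\qquad a(1+r_k)=y^Ts=s^THs+O(\zeta\|s\|^2). \tag{12}$$

By (8), there is a constant $\sigma>0$ such that $\|y\|\le\sigma\zeta$ implies $|b_k|\le1/2$. Suppose that $\|y\|>\sigma\zeta$. For small $\varepsilon$ we then have $s^THs\ge\|Hs\|^2/\|H\|\ge\zeta^2/C$. Since $\Delta_{k-1}\le\eta\zeta^2$, (12) yields $a\ge\zeta^2/C$ and $|1-r_k|\le C\varepsilon$.

Thus (10) holds up to $O(\varepsilon\zeta^2)$. Because $t\ge1/2$ and both gradients have order $\zeta$, the ratio $\|g_k\|^2/c_k$ lies in a fixed compact subinterval of $(0,2)$. For small $\eta$, the second identity in (8) completes the proof. $\square$

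We fix this $\eta$. The next lemma describes the motion within a stage.

**Lemma 3.2.** *After the first $O(\log(1/\zeta))$ indices and the last index of a stage are deleted, $O(\zeta^{-2})$ indices remain. These indices, called regular, have the following properties.*

*(a) For regular $i<j$ there are numbers $w_k=O(1)$ with*

$$\pi_j-\pi_i=\sum_{k=i}^{j-1}w_k\Pi_kq_k+O\big(\zeta^2+(j-i)\zeta^3\big). \tag{13}$$

*(b) There is a finite set $\Lambda$, independent of the stage, such that all but $O(\zeta^{-3/2})$ regular indices satisfy*

$$\|H_kz_k-\lambda_kz_k\|\le C\zeta^{5/4}\quad\text{for some }\lambda_k\in\Lambda. \tag{14}$$

**Proof.** Let $i_0$ be the first index of the stage. By (7) and (11),

$$\|y_{i_0}\|\,\|v_{i_0}\|\le C\alpha_{i_0}\|d_{i_0}\|^2/c_{i_0}\le C/\zeta,$$

so (8) gives $\|v_{i_0+1}\|\le C\zeta^{-2}$. From then on $\|v_k\|\le C/\zeta+\bar b\|v_{k-1}\|$. After $O(\log(1/\zeta))$ steps we therefore have, in turn,

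$$\|v_k\|\le C/\zeta,\qquad |r_k|\le C,\qquad c_k\asymp\zeta^2,\qquad \|d_k\|\asymp\zeta.$$

Now $f(x_k+\alpha d_k)-f(x_k)\le-\alpha c_k+C\alpha^2\zeta^2$ for $0\le\alpha\le1$. Hence $\alpha_k$ is bounded below and lies in a fixed finite set. By (4), $\Delta_k\ge\zeta^4/C$, so only $O(\zeta^{-2})$ indices remain.

(a) Let $P_k=D\pi(x_k)=\Pi_k+O(\zeta)$. The map $\pi$ is constant on normal fibres, so $P_k$ annihilates the normal vector $H_kz_k$. Consequently

$$P_kg_k=\tfrac12\Pi_kq_k+O(\zeta^3)=O(\zeta^2).$$

By (8), $\|P_kv_k\|\le C+\bar b\|P_{k-1}v_{k-1}\|$. After $O(\log(1/\zeta))$ further steps $P_kv_k=O(1)$, which means that $d_k$ is normal at $\pi_k$ up to $O(\zeta^2)$.

For normal $u$ we have $D^2\pi(\pi_k)[u,u]=0$. Hence $D^2\pi(x)[d_k,d_k]=O(\zeta^3)$ on $[x_k,x_{k+1}]$, and

$$\pi_{k+1}-\pi_k=\alpha_kc_kP_kv_k+O(\zeta^3),\qquad P_kv_k=-\frac{\Pi_kq_k}{2c_k}+b_kP_{k-1}v_{k-1}+O(\zeta).$$

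Iterate the second relation from $k=i$, insert it in the first and sum. Since $|b_k|\le\bar b$, this gives (13).

(b) In (12) we now have $a\asymp\zeta^2$ and $s=O(\zeta)$, so $|1-r_k|\le C(\Delta_{k-1}\zeta^{-2}+\zeta)$. The sum of these numbers over the stage, after its initial part, is $O(1/\zeta)$. Put $\varepsilon_k=\zeta\chi_k+|1-r_k|$. Multiplying (9) by $\zeta^2$ and summing, we get $\sum\varepsilon_k^2=O(1/\zeta)$. Thus, with $O(\zeta^{-3/2})$ exceptions, $\varepsilon_{k-1},\varepsilon_k,\varepsilon_{k+1}\le\zeta^{1/4}$. Fix such a $k$.

For $l=k-1,k,k+1$, the proof of Lemma 2.1 shows that

$$v_{l-1}=\frac{g_l}{\|g_l\|^2}+O(\varepsilon_l/\zeta),\qquad v_l=-\frac{g_l}{\|g_l\|^2}+O(\varepsilon_l/\zeta).$$

Comparing these expressions gives $g_{k\pm1}=-g_k+O(\zeta^{5/4})$. By (7), $c_k=(4t-1)\|g_k\|^2+O(\zeta^{9/4})$, and so $d_k=-(4t-1)g_k+O(\zeta^{5/4})$. Since $y_k=\alpha_kH_kd_k+O(\zeta^2)$, we obtain

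$$H_kg_k-\lambda_kg_k=O(\zeta^{5/4}),\qquad \lambda_k=\frac{2}{(4t-1)\alpha_k}.$$

Finally, $g_k=H_kz_k+O(\zeta^2)$ and $H_k$ has a bounded inverse on the normal space. This proves (14). $\square$

Formula (13) alone bounds the drift in a stage by $O(1)$, which is not summable over the stages. We gain a power of $\zeta$ from (14).

**Lemma 3.3.** *There is $\gamma\in(0,1/2)$ such that $\|x_j-x_i\|\le C\zeta^\gamma$ for all $i,j$ in a stage of size $\zeta$.*

**Proof.** By (11), the deleted indices contribute $O(\zeta^{1/2}\log(1/\zeta))$. As $x_k=\pi_k+O(\zeta)$, it remains to estimate $\pi_j-\pi_i$ for regular $i\le j$. Put $T=(j-i)\zeta^2$, and let $X$ be $\zeta^2$ times the number of $k\in[i,j)$ that violate (14). By (13), $\|\pi_j-\pi_i\|\le CT$.

Set $N=n|\Lambda|+1$, $\omega=\zeta^{1/(8N)}$ and $\ell_p=\omega^{2p-1}$ for $1\le p\le N$. Then $\zeta^{1/4}\le\ell_p\le\omega$, and the $N$ intervals $(\omega\ell_p,\ell_p/\omega]$ are disjoint. For each $k$, at least one of them contains no distance between an eigenvalue of $H_k$ and an element of $\Lambda$. We choose one such $p$ and call it the *colour* of $k$.

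Suppose first that $i$ and $j$ both have colour $p$ and that $T\le\ell:=\ell_p$. Let $u=\pi_j-\pi_i$, and let $k\in[i,j)$ satisfy (14). Then $\|H_iz_k-\lambda_kz_k\|\le C\ell\zeta$. The spectral gap gives

$$|z_k^T(H_iz_k-\lambda_kz_k)|\le\omega\ell\|z_k\|^2+\frac\omega\ell\|H_iz_k-\lambda_kz_k\|^2\le C\omega\ell\zeta^2,$$

and the same bound holds for $H_j$. Moreover $\Pi_ku=u+O(\ell^2)$ and $H_j-H_i=D^3f(\pi_k)[u,\cdot,\cdot]+O(\ell^2)$. Therefore

$$u^T\Pi_kq_k=z_k^T(H_j-H_i)z_k+O(\ell^2\zeta^2)=O(\omega\ell\zeta^2).$$

The inner product of (13) with $u$ yields $\|u\|^2\le C\omega\ell^2+C\|u\|(X+\zeta^2+\ell\zeta)$. Hence

$$\|\pi_j-\pi_i\|\le C(\sqrt\omega\,\ell_p+X). \tag{15}$$

Next we claim that, if all colours in $[i,j]$ are at least $p$, then

$$\|\pi_j-\pi_i\|\le C\big(\sqrt\omega\,(T+\ell_p)+X\big). \tag{16}$$

We use downward induction on $p$. Split $[i,j]$ into at most $1+T/\ell_p$ pieces, each with its own $T$ at most $\ell_p$. In each piece apply (15) between the first and the last index of colour $p$, if there is one.

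The other indices of the piece form at most two intervals with colours at least $p+1$. These are empty if $p=N$, and otherwise the induction hypothesis applies to them. Each joining step costs $O(\zeta^2)$. Thus every piece obeys a bound of the form (15), and summation gives (16).

Take $p=1$ in (16). Since $T=O(1)$ and $X=O(\zeta^{1/2})$, the lemma holds with $\gamma=1/(16N)$. $\square$

**Theorem 3.4.** *Under Assumption 3.1, the sequence generated by Algorithm 2.1 converges to $x^*$.*

**Proof.** Let $\zeta_m=(1-\eta)^{m/2}$, and suppose that $f(x_K)\le\zeta_{m_0}^2$ with $m_0$ large. If $x_K,\dots,x_k\in U$, these indices split into stages of distinct sizes $\zeta_m$, $m\ge m_0$. By (11), a step leaving a stage has length $O(\zeta_m^{1/2})$. Lemma 3.3 therefore gives

$$\|x_{k+1}-x_K\|\le C\sum_{m\ge m_0}\zeta_m^\gamma\le C\zeta_{m_0}^\gamma.$$

If $K$ is large and $x_K$ is close to $x^*$, induction shows that the iterates never leave $U$. Letting $K\to\infty$ along a subsequence with $x_K\to x^*$ proves the theorem. $\square$

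## 4. From formal orbits to polynomials

Write $x=(\xi,Z)$ with $\xi\in\mathbb C$, and fix $R>0$. We use two rotation groups $T_\theta$, each with an invariant polynomial map $I$.

(A) $Z=(Z',Z'')\in\mathbb C\times\mathbb R$, $\;T_\theta x=(e^{i\theta}\xi,e^{i\theta}Z',Z'')$, $\;I=(|\xi|^2-R^2,\bar\xi Z',Z'')$.

(B) $Z\in\mathbb R$, $\;T_\theta x=(e^{i\theta}\xi,Z)$, $\;I=(|\xi|^2-R^2,Z)$.

In both cases $I$ vanishes exactly on the circle $\Gamma=\{|\xi|=R,\ Z=0\}$, and $\|I\|$ is bounded away from zero outside any neighborhood of $\Gamma$. On the slice $\Sigma=\{\xi=R+w:\ w\in\mathbb R\}$, the map $I$ is a local diffeomorphism at $(w,Z)=0$.

A *formal series* is an expression $\sum_{j\ge j_0}a_j(k)k^{-j/4}$ whose coefficients have period 4 in $k$. The shift $k\mapsto k+1$ acts by binomial expansion. Numerical statements about formal series refer to their sufficiently long truncations.

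Let $w_k,Z_k,\varphi_k,\beta_k$ be formal series, the first three tending to zero. In a frame that turns by $\varphi_k$ at step $k$, define

$$x_k=(R+w_k,Z_k),\qquad d_k=T_{\varphi_k}x_{k+1}-x_k,\qquad g_k=\beta_k\tilde d_{k-1}-d_k. \tag{17}$$

A tilde denotes the image under $T_{-\varphi_{k-1}}$. The series $\Psi_k$ is computed with $\tilde d_{k-1}$ and $\tilde g_{k-1}$.

We must also respect $d_0=-g_0$. Given a point $x$ with gradient $g$ and a desired direction $d$, put $m=d+g$, $G=\|g\|^2$, $W=\|m\|^2$ and $B=g^Tm$. Suppose a run starts at $x-\sigma m$ with gradient $-\sigma m\ne0$ and takes a unit step. It arrives at $x$, and by (3) its next direction is $d$ exactly when

$$W\big(W+(t-1)B\big)\sigma^2-(GW-2tB^2)\sigma+tGB=0. \tag{18}$$

We call (17) a *formal orbit* of a real power series $F(w,Z)$ if the following conditions hold.

(F1) $F\ge(w^4+\|Z\|^2)/C$ near zero. The vector $g_k$ is orthogonal to the rotation orbit of $x_k$, and its component along $\Sigma$ is $\nabla F(w_k,Z_k)$.

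(F2) $c_k$ has a positive leading coefficient, and $\Psi_k=0$.

(F3) $F(w_k,Z_k)-F(w_{k+1},Z_{k+1})-\delta\|d_k\|^4$ has a positive leading coefficient.

(F4) $\varphi_k\sim ak^{-\gamma}$ for constants $a\ne0$ and $0<\gamma\le1$.

(F5) There are $\nu_0>0$ and infinitely many $K$ with the following property. For $(x,d,g)$ within $K^{-\nu_0}$ of $(x_K,d_K,g_K)$, equation (18) has a root $\sigma$ that depends continuously on $(x,d,g)$. This root satisfies $0\ne\sigma m=o(1)$ as $K\to\infty$, and $x-\sigma m$ lies outside the compact set

$$\mathcal K=\Gamma\cup\{p:\ \|p-T_\theta x_k\|\le k^{-\nu_0}\text{ for some }\theta\text{ and some }k\ge K\}.$$

We first treat the linearized problem.

**Lemma 4.1.** *For every square matrix $\hat M_k$ of real formal series there is $L$ with the following property. Let $\nu\ge L$, and let the real matrices $M_k$ agree with $\hat M_k$ up to $O(k^{-L})$. Then, for all large $K$, the system $U_{k+1}=M_kU_k+E_k$, $k\ge K$, has a real solution that is linear in $E$ and satisfies*

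$$\sup_k k^\nu\|U_k\|\le C\sup_k k^{\nu+L}\|E_k\|,$$

*where $C$ does not depend on $K$.*

**Proof.** Grouping four steps removes the periodicity and costs a fixed power of $k$. We use the formal classification of linear difference systems [17; 18, Chapter 6]. It implies that, for an invertible matrix $\hat M$ over the field of complex Puiseux series in $1/k$, there is an invertible $S$ over this field such that $S(k+1)^{-1}\hat M(k)S(k)$ is upper triangular. The same holds for singular $\hat M$: take a kernel vector as the first column of $S$ and use induction on the dimension.

Truncate $S$ and the triangular matrix at a high order. Each diagonal equation has the form $u_{k+1}=a_ku_k+e_k$, where $k(1-|a_k|)$ has a limit in $[-\infty,\infty]$. Let $e_k=O(k^{-\nu'})$.

If the limit is not $+\infty$, then $|a_k|\ge1-A/k$ for some $A\ge0$ and all large $k$. We take $u_k=-\sum_{j\ge k}e_j/(a_k\cdots a_j)$, which is $O(k^{1-\nu'})$ for $\nu'>A+1$. If the limit is $+\infty$, then $|a_k|\le1-\nu'/k$ for large $k$, and the forward solution starting from zero is $O(k^{1-\nu'})$.

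Back substitution and the change of variables lose a power of $k$ that depends neither on $\nu'$ nor on the truncation. For large $L$ and $K$, the truncation errors and the difference between $M_k$ and $\hat M_k$ are absorbed by a Neumann series. Finally we take real parts. A solution operator for one $K$ serves for all larger ones, by extending $E$ by zero. $\square$

**Theorem 4.2.** *Suppose that $F$ has a formal orbit. Then there are a nonnegative coercive polynomial $f$ with zero set $\Gamma$ and a starting point such that Algorithm 2.1 takes only unit steps and has $\Gamma$ as its set of accumulation points. Along $\Gamma$, $f$ can be made to agree with the invariant extension of $F$ to any prescribed order.*

**Proof.** We choose large numbers $\nu$, $N$ and $K$, in this order. Let $h$ be a polynomial in $I$ that agrees with $F$ on $\Sigma$ up to order $N$. By (F1), after adding $C\|I\|^{2N}(1+\|x\|^2)^D$ with large $C$ and $D$, we may assume that $h$ is invariant, coercive and positive off $\Gamma$.

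For an objective $f$ and a state $X=(x,d)\in\Sigma\times\mathbb R^n$, perform a unit step of (2), (3). Let $\varphi(X)$ be the argument of the new $\xi$, and let $\Phi_f(X)$ be the new state rotated by $T_{-\varphi(X)}$.

Let $\bar X_k$ be the truncation of $(x_k,d_k)$ at order $k^{-N}$, and put $M_k=D\Phi_h(\bar X_k)$. By (F1) and (F2), $\Phi_h(\bar X_k)-\bar X_{k+1}$ vanishes to an order that tends to infinity with $N$. Likewise $M_k$ agrees to such an order with a fixed formal matrix. Let $L$ be the number that Lemma 4.1 assigns to this matrix.

The denominator in (3) is bounded below by a fixed power of $1/k$. Hence, within $k^{-\nu}$ of $\bar X_k$, the first two derivatives of the update with respect to the state and the two gradients are $O(k^{p})$. Here $p$ is independent of $\nu$ and $N$ once they are large. We require $\nu\ge p+L+\nu_0+2$.

Let $\mathcal B$ be the set of sequences $U=(U_k)_{k\ge K}$ with $\|U_k\|\le k^{-\nu}$. It is convex and compact in the supremum norm. For $U\in\mathcal B$ put

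$$X_k=\bar X_k+U_k,\qquad \theta_K=0,\qquad \theta_{k+1}=\theta_k+\varphi(X_k).$$

Write $X_K=(x',d')$. Condition (F5), applied to $(x',d',\nabla h(x'))$, gives a point $x^\circ=x'-\sigma m$. As $U$ varies, $x^\circ$ ranges over a compact set $\mathcal K_0$ disjoint from $\mathcal K$.

By the Weierstrass theorem there is a polynomial $q$ that is arbitrarily $C^1$-close to $0$ near $\mathcal K$ and to $1$ near $\mathcal K_0$. Define

$$f_U(x)=h(x)+\|I(x)\|^{2N}\|x-x'\|^2q(x)^2l(x)^2.$$

Here $l$ is the affine function determined by $l(x^\circ)>0$, $f_U(x^\circ)=h(x^\circ)+1$ and $\nabla f_U(x^\circ)=-\sigma m$. Its coefficients are continuous in $U$ and bounded independently of $q$. We may therefore fix $q$ so that

$$|f_U-h|+\|\nabla f_U-\nabla h\|\le\|I\|^N\quad\text{on }\mathcal K,\ \text{for all }U\in\mathcal B.$$

Note that $\nabla f_U(x')=\nabla h(x')$.

Near the rotation orbit of $x_k$ we have $\|I\|=O(k^{-1/4})$. For large $N$, Taylor's formula thus gives

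$$E_k(U):=\Phi_{f_U\circ T_{\theta_k}}(X_k)-\bar X_{k+1}-M_kU_k=O(k^{p-2\nu})=O(k^{-\nu-L-2}),$$

uniformly in $U$ and $K$. Each $E_k$ is continuous in $U$, so $E$ is continuous in the norm $\sup k^{\nu+L}\|E_k\|$. For large $K$, its composition with the operator of Lemma 4.1 maps $\mathcal B$ into itself. Schauder's theorem provides a fixed point $U$. Let $f=f_U$.

The states $T_{\theta_k}X_k$ satisfy (2) and (3) for $f$ with unit steps. For large $\nu$, (F3) shows that these steps pass (4). The unit step from $x^\circ$ also passes (4), since it has length $o(1)$ and lowers $f$ by at least $1-o(1)$. By (18) it leads to $X_K$. Hence these states form the run of Algorithm 2.1 from $x^\circ$.

The distance of the iterates from $\Gamma$ tends to zero. By (F4), $|\theta_k|\to\infty$ while $\theta_{k+1}-\theta_k\to0$. So every point of $\Gamma$ is an accumulation point. $\square$

## 5. The nonconvergence of the iterates

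For $t<1/2$ the unit-step iteration admits a closed quadrilateral on a level set of a convex quadratic. The area that it encloses will drive the rotation.

Let $S(Z',Z'')=(-Z',Z'')$ on $\mathbb C\times\mathbb R$. Given vectors $z_0,z_1$ and numbers $\beta_0,\beta_1$, put

$$z_{k+2}=Sz_k,\qquad \beta_{k+2}=\beta_k,\qquad d_k=z_{k+1}-z_k,\qquad g_k=\beta_kd_{k-1}-d_k. \tag{19}$$

**Lemma 5.1.** *If $1/4<t<1/2$, the data in (19) can be chosen so that:*

*(a) $g_k=Az_k$ for a symmetric positive definite $A$, and $c_k>0$, $r_k=1$, $\Psi_k=0$;*

*(b) $-1<\beta_0<0$, $\beta_1>1$, $z_0''z_1''\ne0$, and $z_0',z_1'$ are linearly independent over $\mathbb R$;*

*(c) the map $(z_0,z_1,\beta_0,\beta_1)\mapsto(\Psi_0,\Psi_1)$ has rank two at these data.*

**Proof.** Let $\kappa=2-4t\in(0,1)$, $s=\beta_0+\beta_1$ and $P=\beta_0\beta_1$. Consider parameters $(\beta_0,\beta_1,\lambda)$ with

$$-1<P<0,\qquad \beta_1>1,\qquad \lambda>1,\qquad (\beta_1-1)\lambda<1-\beta_0. \tag{20}$$

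Let $Q(X)=(\beta_1-1)X^2+(\beta_1-\beta_0)X-(1-\beta_0)$. The numbers

$$m_1=Q(\lambda),\qquad m_2=-Q(-\beta_0)=(1-\beta_0)(1+P),$$

$$m_3=\frac{(1+P)(\lambda+\beta_0)\big(1-\beta_0-(\beta_1-1)\lambda\big)}{\beta_1-\beta_0}$$

are positive. Use an orthogonal basis with squared lengths $m_1,m_2,m_3$ whose first two vectors span $\mathbb C$. In this basis prescribe

$$d_0=(-\beta_0,\lambda,1),\qquad d_1=(1,1,-1),\qquad d_{k+2}=Sd_k.$$

Then

$$g_0=(0,\,-\lambda-\beta_0,\,-1-\beta_0),\qquad g_1=(-1-P,\;\beta_1\lambda-1,\;1+\beta_1).$$

Let $a,b$ be the $\mathbb C$-components of $d_0,d_1$; they are independent. Define $A$ to be $2+s$ on the third axis, and put

$$Aa=(1+\beta_1)a-(1-\beta_0)b,\qquad Ab=(1-\beta_1)a+(1+\beta_0)b.$$

We have $b^TAa-a^TAb=m_1Q(-\beta_0)+m_2Q(\lambda)=0$, so $A$ is symmetric. Its planar block has trace $2+s>0$ and determinant $2+2P>0$, so $A$ is positive definite. Moreover $Ad_k=g_{k+1}-g_k$. Thus $z_k=A^{-1}g_k$ satisfies (19), with $z_0'=-(a+b)/2$ and $z_1'=(a-b)/2$. This proves (b).

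Substitution of $m_1,m_2,m_3$ gives

$$c_0=g_1^Td_0=m_2\lambda(\lambda+\beta_0)+m_3(1+\beta_0),$$

$$c_1=g_2^Td_1=m_2(\lambda+\beta_0)+m_3(1+\beta_0).$$

Hence $c_k>0$ and $r_k=1$. It follows that $\|g_k\|^2=c_k+\beta_kc_{k-1}$ and

$$\Psi_k=t(\|g_0\|^2+\|g_1\|^2)+\tfrac\kappa2\,g_k^Tg_{k-1}-c_k.$$

Therefore

$$\Psi_1-\Psi_0=m_2(\lambda+\beta_0)\big[(1-\kappa\beta_1)\lambda-(1-\kappa)\big], \tag{21}$$

$$\Psi_1+\Psi_0=2t\big[(1+\beta_1)c_0+(1+\beta_0)c_1\big]-\kappa(1+\beta_0)(1+\beta_1)m_3-c_0-c_1.$$

For $\lambda=(1-\kappa)/(1-\kappa\beta_1)$, expansion of these expressions yields

$$\Psi_0=\Psi_1=\frac{(1+P)(\lambda+\beta_0)}{(\beta_1-\beta_0)(1-\kappa\beta_1)}\,D(s,P), \tag{22}$$

where

$$D(s,P)=(1-P)\Big[\big(1-\tfrac32\kappa+\kappa^2\big)s-\kappa(1-\kappa)P-\kappa(2-\kappa)\Big]+\tfrac12\kappa^2(s^2-4P).$$

Now $D(0,-1)=-2\kappa(1-\kappa)<0$ and $D(2-\kappa,0)=\frac12(2-\kappa)^2(1-\kappa)^2>0$. So $D$ vanishes at a point with $s=(2-\kappa)(1+P)$ and $-1<P<0$.

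Let $\beta_0<0<\beta_1$ be the roots of $X^2-sX+P$. Since $1-s+P<0$, we have $\beta_1>1$. Also $s<2-\kappa+\kappa P$, which is equivalent to

$$(\beta_1-1)(1-\kappa)<(1-\beta_0)(1-\kappa\beta_1).$$

Hence $\kappa\beta_1<1$ and (20) holds. This proves (a).

At this point (21) has a nonzero derivative in $\lambda$. On its zero set $(s,P)$ are local coordinates, and (22) has a nonzero derivative in $s$, because

$$\partial D/\partial s=(1-P)\big(1-\tfrac32\kappa+\kappa^2\big)+\kappa^2s>0.$$

This proves (c). $\square$

**Theorem 5.2.** *Let $1/4<t<1/2$, $\delta>0$ and $\rho\in(0,1)$. There is a coercive polynomial on $\mathbb R^5$ whose global minimizers form a circle $\Gamma$ and which satisfies (5) near $\Gamma$, such that, from some starting point, the set of accumulation points of Algorithm 2.1 is $\Gamma$.*

**Proof.** We use setting (A) with $R=1$, and write $\tau=k^{-1/2}$. Take $z_k$ and $A$ from Lemma 5.1, and denote the parameters $\beta_k$ found there by $\beta_k^*$. Since $r_k=1$, the number $e=\frac12z_k^TAz_k>0$ does not depend on $k$.

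*The series.* Let $\iota_k$ be $0$ for even $k$ and $1$ for odd $k$. For constants $\epsilon>0$ and $\omega$ to be chosen, put

$$w_k=(\omega+\iota_k)\tau^2,\qquad Z_k=\epsilon\tau\Big(z_k+\sum_{j\ge1}z_k^{(j)}\tau^{2j}\Big),\qquad \beta_k=\beta_k^*+\sum_{j\ge1}\beta_k^{(j)}\tau^{2j},$$

where $z_{k+2}^{(j)}=Sz_k^{(j)}$ and $\beta_{k+2}^{(j)}=\beta_k^{(j)}$. Define $\varphi_k$ by

$$(1+w_k)(1+w_{k+1})\sin\varphi_k+\operatorname{Im}\big(e^{i\varphi_k}\overline{Z_k'}\,Z_{k+1}'\big)=0.$$

This equation says that each step is orthogonal to the rotation orbits at both of its ends. So $g_k$ is orthogonal to the orbit of $x_k$. Since $z_2'=-z_0'$, we have $\varphi_k\sim-\epsilon^2\operatorname{Im}(\overline{z_0'}z_1')/k$ for both parities of $k$. This is (F4).

The $\xi$-components of $d_k$ and $g_k$ are even series in $\tau$ of order $\tau^2$, and their $Z$-components are odd series. Thus $\Psi_k$ is an even series whose coefficients have period two. Its $\tau^2$ term vanishes by Lemma 5.1(a).

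The coefficient of $\tau^{2j+2}$ in $\Psi_k$ is $\epsilon^2$ times the differential in Lemma 5.1(c), applied to $(z^{(j)},\beta^{(j)})$, plus terms already determined. We can therefore solve $\Psi_k=0$ order by order, which gives (F2). The constant $\omega$ does not occur in $\Psi_k$ below order $\tau^6$, so we take $(z^{(1)},\beta^{(1)})$ independent of $\omega$.

*The objective.* By Lemma 5.1(b), any three of $z_0,\dots,z_3$ are independent. Choose coordinates $X_1,X_2,X_3$ in which three of them are the basis vectors. The quadratic forms $X_iX_j$, $i<j$, vanish at these three vectors. At the fourth they are nonzero and have independent gradients.

It follows that forms of any degree at least two take arbitrary values at the four vectors. Using products of two such quadratic forms, we see that forms of any degree at least four have arbitrary gradients there. Hence we can construct, degree by degree, power series $F_1=O(\|Z\|^2)$ and $F_0=\frac12Z^TAZ+O(\|Z\|^4)$ with

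$$F_1(Z_k)=\operatorname{Re}g_k^\xi-w_k,\qquad \nabla F_0(Z_k)=g_k^Z-w_k\nabla F_1(Z_k).$$

Then $F=\frac12w^2+wF_1(Z)+F_0(Z)$ has a positive definite quadratic part and satisfies (F1).

*The line search.* On each residue class of $k$, integrate $\operatorname{Re}g_k^\xi\,\partial_\tau w_k+(g_k^Z)^T\partial_\tau Z_k$ with respect to $\tau$. This gives

$$F(w_k,Z_k)=\epsilon^2e\,\tau^2+e_k\tau^4+O(\tau^6),\qquad e_{k+2}=e_k.$$

Since $\operatorname{Re}g_k^\xi=(1+\beta_k^*)(\iota_k-\iota_{k-1})\tau^2+O(\tau^4)$, the difference $e_1-e_0$ equals $\frac12(2+\beta_0^*+\beta_1^*)\omega$ plus a term independent of $\omega$. For each $\epsilon$ we choose $\omega$ so that $e_1=e_0$.

Every step then lowers $F$ by $(\epsilon^2e+o(1))\tau^4$. On the other hand, $\|d_k\|^4=(\epsilon^4\|z_{k+1}-z_k\|^4+o(1))\tau^4$. A small $\epsilon$ gives (F3).

*The start.* Let $K$ be a multiple of four and $\nu_0=2$. To leading order $m=\beta_0^*\tilde d_{K-1}$, so $B<0$. After division by $\tau^4$, equation (18) tends to a quadratic equation with positive leading coefficient and negative constant term. Its positive root $\sigma_*$ is simple. For the corresponding root $\sigma$, the $Z$-component of $x-\sigma m$ is

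$$\epsilon\tau\big(z_0+\sigma_*|\beta_0^*|(z_0-z_{-1})+o(1)\big).$$

This vector lies beyond the end of a chord of the ellipsoid $\frac12Z^TAZ=\epsilon^2e\tau^2$. Consider the form $\frac12Z^TAZ$ evaluated at the invariants $(\bar\xi Z',Z'')$. At $x-\sigma m$ it exceeds $\epsilon^2e/K$ by a fixed factor greater than one, while on $\mathcal K$ it is at most $(1+o(1))\epsilon^2e/K$. This proves (F5).

Theorem 4.2 now applies. The Hessian of the resulting polynomial is positive definite in the directions normal to $\Gamma$, so (5) holds near $\Gamma$. $\square$

At degenerate minimizers no value of $t$ guarantees convergence.

**Theorem 5.3.** *Let $t>1/4$, $\delta>0$ and $\rho\in(0,1)$. There is a coercive polynomial $f\ge0$ on $\mathbb R^3$ whose zeros form a circle $\Gamma$, with $\|\nabla f\|\ge f^{3/4}/C$ near $\Gamma$, such that, from some starting point, the set of accumulation points of Algorithm 2.1 is $\Gamma$.*

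**Proof.** We use setting (B) with $\delta R^2<1$, and again write $\tau=k^{-1/2}$. For a power series $u=u_0+u_1\tau+\cdots$ with $u_0>0$, put

$$w_k=2\tau,\qquad Z_k=\tfrac14(-1)^k\tau^3,\qquad \varphi_k=\tau^{3/2}\sqrt{u/R}.$$

Let $L_k=(R+w_k)(R+w_{k+1})\sin\varphi_k$ and $\beta_k=L_k/L_{k-1}=1+O(\tau^2)$. This choice makes $g_k$ orthogonal to the rotation orbit, and (F4) holds.

Up to $O(\tau^4)$, the components of $d_k$, $\tilde d_{k-1}$ and $g_k$ along $\Sigma$ are, respectively,

$$\tau^3\Big(-1-\frac{u_0}2,\,-\frac{(-1)^k}2\Big),\qquad \tau^3\Big(-1+\frac{u_0}2,\,\frac{(-1)^k}2\Big),\qquad \tau^3\big(u_0,(-1)^k\big).$$

Up to $O(\tau^7)$, it follows that

$$c_k=\tfrac12(u_0+1)^2\tau^6,\quad g_k^T\tilde d_{k-1}=\tfrac12(u_0-1)^2\tau^6,\quad g_k^Ty_{k-1}=2\tau^6,\quad \|y_{k-1}\|^2=4\tau^6.$$

Thus $\tau^{-6}\Psi_k$ is a power series in $\tau$ with constant coefficients. Its first term is

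$$\tfrac12(u_0+1)^2-2+4t\,\frac{(u_0-1)^2}{(u_0+1)^2},$$

which vanishes at $u_0=1$ with derivative $2$. With $u_0=1$, the coefficient of $\tau^j$ is $2u_j$ plus a function of $u_1,\dots,u_{j-1}$. We can therefore choose $u$ so that (F2) holds.

Since $w_k=2\tau$, the relations

$$F_1(w_k)=g_k^Z/Z_k,\qquad F_0'(w_k)=g_k^\xi-\tfrac12F_1'(w_k)Z_k^2,\qquad F_0(0)=0$$

define power series $F_1=4+O(w)$ and $F_0=w^4/32+O(w^5)$. Then $F=F_0(w)+\frac12F_1(w)Z^2$ satisfies (F1).

The series $F(w_k,Z_k)=\frac12\tau^4+\cdots$ has constant coefficients, so each step lowers $F$ by $(1+o(1))\tau^6$. As $\|d_k\|^4\sim R^2\tau^6$ and $\delta R^2<1$, condition (F3) follows.

For (F5) take $\nu_0=10$. We have $G\sim2\tau^6$, $W\sim R\tau^3$ and $B=o(\tau^6)$. After the substitution $\sigma=\sigma'G/W$ and division by $G^2$, equation (18) tends to $\sigma'^2-\sigma'=0$. It therefore has a simple root $\sigma\sim2\tau^3/R$.

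The $Z$-coordinate of $x-\sigma m$ differs from $Z_K$ by a quantity of exact order $\tau^6$. Its radius is $R+w_K+o(\tau^3)$, whereas $w_K-w_k\ge\tau^3/2$ for all $k>K$, with $\tau=K^{-1/2}$. So this point lies outside $\mathcal K$.

Theorem 4.2 applies. Near $\Gamma$ the resulting polynomial satisfies $f\asymp w^4+Z^2$ and $\|\nabla f\|\ge(|w|^3+|Z|)/C$, where $w=|\xi|-R$. This gives the gradient inequality. $\square$

**Remark 5.4.** For local minimizers of analytic functions, no Łojasiewicz exponent lies strictly between the values $1/2$ and $3/4$ of Theorems 3.4 and 5.3. Indeed, by the splitting lemma $f-f(x^*)=\|z\|^2+f_1(u)$ in suitable coordinates, where $f_1\ge0$ has zero Hessian at the origin. If $f_1\equiv0$, then (5) holds. Otherwise $f_1$ vanishes to order at least four, and $\|\nabla f_1\|=O(f_1^{3/4})$ along a generic line.

**Remark 5.5.** In Theorem 5.3 we have $g_{k+1}^Td_k=o(c_k)$ and $f(x_k)-f(x_{k+1})\sim c_k/2$. From some index on, the steps therefore also satisfy the strong Wolfe conditions, for any Armijo constant below $1/2$ and any positive curvature constant.
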